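\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\seqsep}{\operatorname{seq-sep}}
\newcommand{\eseqsep}{\varepsilon\text{-}\!\operatorname{seq-sep}}
\newcommand{\yseq}{y_{\mathrm{sequential}}}
\newcommand{\yin}{y_{\textup{in-context}}}

\title{Counting Monomials in One Sentence:\\ A Short Proof of the Sequential Separation Rank Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that reads two sentences in separate training examples can relate them only through its weights. \citet{levine2022} quantify this for a self-attention network of depth $L$ and width $d$, trained with learning rate $\eta$. Their main theorem bounds the logarithm of the $\varepsilon$-separation rank between the sentences by $\tilde O([L+0.5\log_3\eta]\,d)$. We prove this theorem in one paragraph, by counting monomials in the variables of the second sentence alone. The argument uses fewer hypotheses, bounds the exact rank, and gives a smaller explicit bound. Two short truncation arguments then bring the leading constant down to $1$ and cover arbitrarily small learning rates. We also give a direct proof of the accompanying lower bound for sentences that share an input.
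\end{abstract}

\section{Introduction}

Pretraining cuts a corpus into examples, and the cuts determine which sentences can attend to one another. \citet{levine2022} study the effect by comparing two representations of a pair of sentences. In the \emph{in-context} representation the sentences share an input. In the \emph{sequential} representation the network takes a gradient step on the first sentence and then reads the second. Their main result bounds the dependency that the sequential representation can express. It appears as their Theorem~1, and is restated with its complete hypotheses as Theorem~3 in their Appendix~B.

The original proof, which is the only one we know, expands the network in powers of the gradient update and estimates how many terms are large. It uses nine auxiliary lemmas on multinomial coefficients and lattice points in balls. We observe that the update never has to be examined. Whatever the first sentence does to the weights, the output remains a polynomial of degree $3^L$ in the $d$ variables that mark the second sentence. The dimension of this space of polynomials is already below the required bound.

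\subsection{Existing arguments supply the ingredients}

Bounding the separation rank of self-attention by counting monomials is due to \citet{levine2020} and \citet{wies2021}. \citet{levine2022} use this idea for the in-context representation, and they remark that the exact ranks of the two representations are similar. What we add is that a one-sided count proves their sequential theorem outright.

Our refinement of the constant uses the approximation of $x^n$ by polynomials of degree about $\sqrt n$ \citep{newman1976}. We adapt to several variables the random-walk proof presented by \citet[Section~3.1]{sachdeva2013}, whose underlying identity also appears in \citet{carne1985}. Our lower bound follows \citet{levine2020,levine2022} in making the network compute an entrywise power of a Gram matrix, and replaces their rank estimates by the classical diagonal dominance criterion. The only external result we use without proof is Hoeffding's inequality, and the main theorem does not need it.

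\subsection{What the one-sided count yields}

Our contributions are as follows.
\begin{itemize}
\item We give a one-paragraph proof of the main theorem of \citet{levine2022}, in a stronger form (Theorem~\ref{thm:main}).
\item We refine it so that no constant multiplies $[L+0.5\log_3\eta]\,d$, and extend it to the learning rates excluded by the original proof (Theorem~\ref{thm:sharp}).
\item We reprove the in-context lower bound by an explicit construction (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Theoretical analysis: Separation rank as a dimension count}

Sections~\ref{sec:model} and~\ref{sec:measure} recall the setting of \citet{levine2022}, with $d$ in place of their $d_x$. Section~\ref{sec:results} contains the results and the complete proof of the main theorem.

\subsection{The network and its two representations}\label{sec:model}

The network has $L\ge1$ layers with $H$ heads each. A layer replaces the vectors $\x^j\in\R^d$ by
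\begin{equation}\label{eq:layer}
\x^i\;\longmapsto\;\sum_{h=1}^H\sum_j
\big\langle W^{\mathrm Q,h}\x^i,\,W^{\mathrm K,h}\x^j\big\rangle\,
W^{\mathrm O,h}W^{\mathrm V,h}\x^j ,
\end{equation}
where $W^{\mathrm Q,h},W^{\mathrm K,h},W^{\mathrm V,h},(W^{\mathrm O,h})^\top\in\R^{(d/H)\times d}$ vary from layer to layer. The inputs are learned word embeddings. The output under study is a fixed coordinate $p$ at a fixed position $i$ after the last layer.

Fix sentences $S_1,S_2$ of $N$ words each. The in-context representation $\yin$ is the output on their concatenation. The sequential representation $\yseq$ is the output on $S_2$ after every parameter $\theta$, embeddings included, has been replaced by $\theta-\eta\,\partial\mathcal L(S_1)/\partial\theta$. Here $\eta\in(0,1]$, and $\mathcal L$ is the language modeling loss, whose form will play no role.

\subsection{Measuring the dependency between the sentences}\label{sec:measure}

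Introduce variables $\va,\vb\in\R^d$. Multiply entrywise by $\va$ each input embedding used for $S_1$, and by $\vb$ each input embedding used for $S_2$. Either representation $y$ then becomes a function $\Z_y(\va,\vb)$. In the sequential case the updated parameters depend on $\va$ only, and the second forward pass receives the inputs
\begin{equation}\label{eq:input}
\x^j=E^j(\va)\odot\vb ,
\end{equation}
where $E^j(\va)$ is the updated embedding of the $j$th word of $S_2$.

The \emph{separation rank} of a function of $(\va,\vb)$ is the least $R$ for which it can be written as $\sum_{r=1}^R g_r(\va)g'_r(\vb)$, with arbitrary real functions $g_r,g'_r$. We write $\seqsep(y)$ for the separation rank of $\Z_y$. We write $\eseqsep(y)$ for the least separation rank of a function that is within $\varepsilon$ of $\Z_y$ throughout its domain. In particular, $\eseqsep(y)\le\seqsep(y)$.

\subsection{The bound on the sequential representation}\label{sec:results}

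Throughout, set
\[
K=3^L,\qquad L_\eta=L+0.5\log_3\eta .
\]
In its complete form \citep[Theorem~3]{levine2022}, the main theorem asserts that
\begin{equation}\label{eq:target}
\log\big[\eseqsep(\yseq)\big]=\tilde O(L_\eta\, d)\qquad\text{for every }\varepsilon>0,
\end{equation}
where $\tilde O$ suppresses logarithms of $d$, $L$ and $H$. Its hypotheses are:
\begin{itemize}
\item[(H1)] $\eta K>2(1+\eta)d$ and $K>2(1+\eta)d^2$.
\item[(H2)] $N<d$, and all parameters and gradient entries have absolute values in $[\Lambda_{\min},\Lambda_{\max}]$, with $\Lambda_{\min}>0$.
\item[(H3)] The sum $\Z^+$ of the absolute values of the terms in the expansion of $\Z_{\yseq}$ is less than $M$ on the domain.
\end{itemize}
Of all this we need only $\eta K\ge1$, which follows from (H1).

\begin{theorem}\label{thm:main}
If $\eta\,3^L\ge1$, then for all weights, on any domain, and for every $\varepsilon\ge0$,
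\[
\log_3\big[\eseqsep(\yseq)\big]\;\le\;L\,d\;\le\;2\,[L+0.5\log_3\eta]\,d .
\]
The first inequality holds for every $\eta$.
\end{theorem}

\begin{proof}
Fix $\va$. This fixes the updated parameters, so by \eqref{eq:input} the inputs are linear in $\vb$. Each layer \eqref{eq:layer} is a homogeneous cubic map. The output is therefore a homogeneous polynomial of degree $K$ in $\vb$, with coefficients that depend on $\va$:
\begin{equation}\label{eq:poly}
\Z_{\yseq}(\va,\vb)=\sum_{\alpha_1+\dots+\alpha_d=K}c_\alpha(\va)\,\vb^\alpha ,
\qquad \vb^\alpha=b_1^{\alpha_1}\cdots b_d^{\alpha_d}.
\end{equation}
Each summand is a function of $\va$ times a function of $\vb$. Hence the separation rank is at most
\[
\binom{K+d-1}{d-1}=\prod_{s=1}^{d-1}\Big(1+\frac Ks\Big)\le K^d=3^{Ld},
\]
because the first factor is at most $K^2$ and the others are at most $K$. Finally, $\eta\,3^L\ge1$ says that $L+\log_3\eta\ge0$, which is the same as $L\le2L_\eta$.
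\end{proof}

This proves \eqref{eq:target}. Nothing has been lost inside the $\tilde O$ notation. The explicit bound at the end of the original proof is
\[
U=\frac{2K}{(d-1)^2}\Big(\frac{25\sqrt\eta}{d-1}\Big)^{d-1}
\frac{2^{3N}\,(e(2d+K))^{4d}}{(1+\gamma\varepsilon/M)^2\,d^{2d}}
\]
for a certain $\gamma\in(0,1)$. We may assume $\varepsilon<M$, since otherwise the zero function is an $\varepsilon$-approximation. By (H1) we have $2K/(d-1)^2\ge4$, $\sqrt\eta/(d-1)\ge1/K$ and $d^{2d}\le K^d$. Thus $U\ge K^{2d}$, and our bound $K^d$ is at most $\sqrt U$.

The statement in the main text of \citet{levine2022} lists only (H2) and $L>\log_3d$. For a fixed learning rate it also follows from Theorem~\ref{thm:main}, as $L$ and $L_\eta$ then differ by a constant. One may ask for two things beyond the original proof: a bound that stays uniform when $\eta<3^{-L}$, and a leading constant of $1$, so that $L_\eta$ can be read as a depth. The next theorem gives both. In it, $\va$ ranges over any set and $\vb$ ranges over a product of compact subsets of $\R$, such as the box $[\Lambda_{\min},\Lambda_{\max}]^d$ used in the original proof.

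\begin{theorem}\label{thm:sharp}
(Proved in Appendix~\ref{app:upper}.) Assume \textup{(H2)}, \textup{(H3)}, $L>\log_3d$ and $0<\varepsilon<M$. Put $\ell=\ln(M/\varepsilon)$ and $\kappa=\Lambda_{\max}/\Lambda_{\min}$. Then
\[
\log_3\big[\eseqsep(\yseq)\big]\le
\begin{cases}
L_\eta\,d+\dfrac d2\log_3\dfrac{60(d+\ell)}{d^2} & \text{if }\eta\,3^L\ge1,\\[2ex]
(9\kappa+\ell)\log_3(5Ld^2) & \text{if }\eta\,3^L<1.
\end{cases}
\]
For fixed $\kappa$ and $\ell$, this is $\tilde O(\max\{L_\eta,1\}\,d)$ uniformly over $\eta\in(0,1]$.
\end{theorem}

The maximum with $1$ is needed because $L_\eta\le0$ when $\eta\le9^{-L}$. In the first case the additive term is nonpositive once $d\ge\max\{120,\ell\}$, which leaves the bound $[L+0.5\log_3\eta]\,d$ itself.

For completeness, we also recover the companion lower bound \citep[Theorem~2]{levine2022}.

\begin{theorem}\label{thm:lower}
(Proved in Appendix~\ref{app:lower}.) Let $d\ge3$ and $L>\log_3d$, and let $\va,\vb$ range over sets containing $[-1,1]^d$. There are weights in $[-1,1]$ such that, for all $\varepsilon\le\frac12\binom{K+d-1}{K}^{-1}$,
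\[
\log\big[\eseqsep(\yin)\big]=\Omega\big(Ld/\log^2d\big)=\tilde\Omega(Ld).
\]
\end{theorem}

\section{Discussion}

The short proof also clarifies what the bound says. In the range (H1), the learning rate is needed only for the inequality $L\le2L_\eta$. The in-context function is likewise a polynomial in $\vb$ of degree at most $K$, so the same count bounds its rank by $(K+1)^d$, which is Corollary~1 of \citet{levine2022}. If it is normalized as in (H3), it even satisfies the first bound of Theorem~\ref{thm:sharp}, with the same proof. In this range, therefore, these bounds do not by themselves show that the sequential representation is the weaker one. This does not bear on the experimental evidence for the in-context bias.

The small size of the update is used only in the second case of Theorem~\ref{thm:sharp}, where it makes the $\varepsilon$-rank polynomial in $L$ and $d$ for fixed $\kappa$ and $\ell$. We leave open whether the two representations can be separated under a common normalization when $\eta\,3^L$ is large.

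\appendix

\section{Refined upper bounds: Proof of Theorem~\ref{thm:sharp}}\label{app:upper}

Write $\Z=\Z_{\yseq}$. Let $\theta\in\R^P$ list the attention weights and the embedding entries of the words of $S_2$, and let $f(\va)$ be the negative gradient of the loss on $S_1$ with respect to $\theta$. By \eqref{eq:layer}, the output on $S_2$ is a polynomial $F(\theta,\vb)$ with nonnegative coefficients. With absolute values taken entrywise,
\[
\Z(\va,\vb)=F\big(\theta+\eta f(\va),\vb\big),\qquad
\Z^+(\va,\vb)=F\big(|\theta|+\eta|f(\va)|,|\vb|\big)<M .
\]
We truncate in $\vb$ in the first case, and in $f(\va)$ in the second.

\subsection*{Case 1: $\eta K\ge1$}

Let $r_s$ be the maximum of $|b_s|$ on the domain. The domain contains a point with $|\vb|=r$, so (H3) and the triangle inequality give\footnote{This is the only use of (H3) in Case 1. It is equally valid if $\Z^+$ is formed from any coarser expansion whose terms are functions of $\va$ times monomials in $\vb$, such as the grouped expansion in the original proof.}
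\begin{equation}\label{eq:l1}
\sum_\alpha|c_\alpha(\va)|\,r^\alpha\le M\qquad\text{for every }\va .
\end{equation}
Write $b_s=r_s\cos t_s$ with $t_s\in[0,\pi]$. Given $\alpha$, let $X_1,\dots,X_d$ be independent, with $X_s$ a sum of $\alpha_s$ independent uniform signs. Then $\E\cos(X_st)=\operatorname{Re}\E\,e^{\mathrm iX_st}=\cos^{\alpha_s}t$, and so
\begin{equation}\label{eq:walk}
\vb^\alpha=r^\alpha\;\E\prod_{s=1}^d\cos\big(|X_s|\,t_s\big).
\end{equation}
Hoeffding's inequality states that a sum of at most $K$ independent uniform signs exceeds $m>0$ with probability at most $e^{-m^2/(2K)}$ \citep{hoeffding1963}. Now $\sum_s|X_s|$ is the largest of the $2^d$ sums $\sum_s\pm X_s$, each of which has this form. For $m=\sqrt{2K(d\ln2+\ell)}$ we obtain
\[
\Pr\Big[\sum_s|X_s|>m\Big]\le2^de^{-m^2/(2K)}=\varepsilon/M .
\]
Discard this event from the expectation in \eqref{eq:walk}. This changes $\vb^\alpha$ by at most $r^\alpha\varepsilon/M$. By \eqref{eq:l1}, doing so for every $\alpha$ in \eqref{eq:poly} changes $\Z$ by at most $\varepsilon$.

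What remains is a linear combination, with coefficients depending on $\va$, of the functions $\prod_s\cos(k_st_s)$ of $\vb$, where the integers $k_s\ge0$ have sum at most $m$. Since $K>d$ we have $m>d$, so the number of these functions is
\[
\binom{\lfloor m\rfloor+d}{d}\le\Big(\frac{2em}{d}\Big)^d
\le\Big(\frac{60K(d+\ell)}{d^2}\Big)^{d/2}.
\]
Take logarithms and use $L/2\le L_\eta$.

\subsection*{Case 2: $\eta K<1$}

The inputs have degree $1$ in $\theta$, and a layer turns degree $D$ into $3D+4$. Thus $F$ has degree $3K-2$ in $\theta$. Expand $F(\theta+\tau f,\vb)=\sum_n\tau^nF_n(f,\vb)$, where $F_n$ is homogeneous of degree $n$ in $f=f(\va)$. By (H2), $|f|\le\kappa|\theta|$ entrywise. Taking $\tau=e\eta$ gives
\[
\sum_n e^n\eta^n|F_n(f,\vb)|\le F\big(|\theta|+e\eta|f|,|\vb|\big)
\le(1+e\eta\kappa)^{3K}F\big(|\theta|,|\vb|\big)\le e^{9\kappa}M .
\]
Hence the terms of $\Z=\sum_n\eta^nF_n$ with $n>9\kappa+\ell$ contribute at most $e^{-\ell}M=\varepsilon$. The other terms form a polynomial of degree at most $9\kappa+\ell$ in the $P$ entries of $f(\va)$, with coefficients depending on $\vb$. It has at most $(P+1)^{9\kappa+\ell}$ monomials, and $P+1\le4Ld^2+Nd+1\le5Ld^2$. \qed

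\begin{remark}
Since $\cos(kt)$ is a polynomial of degree $k$ in $\cos t$, the approximation in Case 1 has degree at most $m$ in $\vb$. If \textup{(H1)} holds and $\ell\le0.3\,d$, then $m^2\le2Kd\le\eta K^2$. So the degree is at most $3^{L_\eta}$, the degree corresponding to depth $L_\eta$.
\end{remark}

\section{The in-context lower bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{Step 1: A network that computes a sharply peaked kernel}

Set all embedding entries to $1$, so that the input consists of $N$ copies of $\va$ and $N$ copies of $\vb$. Restrict to $\va=(1,u)$ and $\vb=(-1,v)$, with unit vectors $u,v\in\R^{d-1}$. The form $B(\x,\x')=-x_1x'_1+\sum_{s\ge2}x_sx'_s$ satisfies
\[
B(\va,\va)=B(\vb,\vb)=0,\qquad B(\va,\vb)=2\varphi,\qquad
\text{where }\varphi=1-\tfrac14\|u-v\|^2\in[0,1].
\]
In the first layer, let the query and key matrices of head $h$ select the $h$th block of $d/H$ coordinates, with the sign of $x_1$ reversed in the query. The attention scores then sum over the heads to $B$. Take $W^{\mathrm O,h}W^{\mathrm V,h}=\frac{\sigma}{2N}e_pe_1^\top$ for every $h$, where $\sigma=\pm1$. Positions in $S_1$ now output $-\sigma\varphi e_p$, and positions in $S_2$ output $\sigma\varphi e_p$. Choose $\sigma$ so that position $i$ outputs $\varphi e_p$.

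In every later layer use a single nonzero head, computing $x^i_p\mapsto x^i_p\cdot\frac1{2N}\sum_j(x^j_p)^2$. All positions have the same absolute value, so this cubes each of them. Therefore
\begin{equation}\label{eq:kernel}
\Z_{\yin}(\va,\vb)=\varphi^{K/3}\le\exp\big(-K\|u-v\|^2/12\big).
\end{equation}

\subsection*{Step 2: A diagonally dominant submatrix}

Put
\[
k=\max\Big\{1,\Big\lfloor\frac{d}{3\ln(8d)}\Big\rfloor\Big\},\qquad
q=\Big\lfloor\sqrt{K/\max\{d,7\}}\Big\rfloor,\qquad n=(q+1)^k .
\]
Since $K>d\ge3$, we have $K\ge9$, $q\ge1$ and $k\le d-2$. Also $3q^2k\ln(8k)\le K$, where for $k=1$ we use $3\ln8<7$. In particular $q\le K/k$, so $n\le\prod_{s=1}^{d-1}(1+K/s)=\binom{K+d-1}{K}$, and hence $n\varepsilon\le\frac12$.

For $z\in\{0,\dots,q\}^k$, let $u_z$ have first $k$ coordinates $(2z_s/q-1)/\sqrt k$, and use one further coordinate to make it a unit vector. Then $\|u_z-u_{z'}\|^2\ge4\|z-z'\|^2/(q^2k)$. Let $G$ be the $n\times n$ matrix of the values of $\Z_{\yin}$ at $u=u_z$, $v=u_{z'}$. By \eqref{eq:kernel}, its diagonal entries equal $1$ and $0\le G_{zz'}\le(8k)^{-\|z-z'\|^2}$. The off-diagonal entries of any row therefore sum to at most
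\[
\Big(1+2\sum_{j\ge1}(8k)^{-j}\Big)^k-1\le\Big(1+\frac2{7k}\Big)^k-1\le e^{2/7}-1<\frac12 .
\]
If $\tilde G$ is entrywise within $\varepsilon$ of $G$, every row of $\tilde G-I$ has absolute sum less than $\frac12+n\varepsilon\le1$, so $\tilde G$ is invertible. A function of separation rank $R$ yields a matrix of rank at most $R$ on these points. Hence $\eseqsep(\yin)\ge n$.

Finally, $k=\Omega(d/\log d)$ and
\[
\log(q+1)\ge\max\Big\{\log2,\ \tfrac12\log\frac{K}{\max\{d,7\}}\Big\}=\Omega(L/\log d).
\]
Thus $\log n=\Omega(Ld/\log^2d)$. \qed

\end{document}
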